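# A Short Proof of the Revenue–Volume Trade-off for Integrated Ad Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Qi, Wang and Yu studied how a platform should arrange advertisements and organic items on one page when the advertisers have independent, regular values with densities on bounded intervals. Their main result has two parts. Ranking by revised virtual values maximizes any convex combination of revenue and merchandise volume, and a suitable combination also maximizes revenue under any attainable lower bound on volume. Their proof of the second part uses a convex relaxation, strong duality and total unimodularity. We give a self-contained proof in which these tools are replaced by one continuity lemma and the intermediate value theorem. A one-parameter tie-breaking rule makes this possible, and it yields an optimal mechanism that is deterministic and truthful in dominant strategies. For bounded virtual values, the same proof works under any bid-independent restriction on the layout.

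**Keywords:** E-Commerce Platforms · Ad Auctions · Tie-Breaking.

## 1 Introduction

A search page on an e-commerce platform earns money from its advertisements, and it generates sales from all the items that it shows. The sales are measured by the gross merchandise volume, or *volume* for short. An advertisement with a high bid may sell little, so the platform has to balance the two objectives.

Li, Qi, Wang and Yu [9] modelled this as an *integrated ad system* (IAS), where advertisements and organic items compete for the same slots. Their *unconstrained problem* maximizes $\alpha\cdot\text{Revenue}+(1-\alpha)\cdot\text{Volume}$. Their *constrained problem* maximizes revenue subject to $\text{Volume}\ge V_0$. They show that sorting the items by a score solves the first problem, and that the second reduces to the first [9, Theorems 1 and 2].

The reduction in [9] relaxes the problem to a convex program over allocation functions. It obtains a multiplier from strong duality, returns to integral allocations by total unimodularity, and locates the multiplier by complementary slackness and a monotonicity lemma. Why not just move $\alpha$ until the volume equals $V_0$? The obstacle is that scores can tie with positive probability, so the volume can jump over $V_0$. We remove the jumps by breaking ties according to

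$$t\cdot(\text{weighted volume of the item})+(1-|t|)\cdot(\text{its bid}),\qquad t\in[-1,1].$$

The values $t=1$ and $t=-1$ give the two ends of a jump. The bid term makes the expected volume move continuously between them, and it preserves truthfulness because a higher bid can only help.

### 1.1 Our Contribution

All results concern the model of [9], with independent regular values that have densities on bounded intervals.

- **Simplicity.** We prove both parts of the main result from the definitions. The only outside tools are Fubini's theorem, dominated convergence and the intermediate value theorem. The first part (Theorem 1) is Myerson's standard argument, included for completeness. The simplification lies in the second part (Theorem 2), where the existence of a multiplier and the absence of a duality gap come out as conclusions.
- **Exactness.** A 0-1 maximizer of the Lagrangian need not have the required volume, and [9] does not say how to choose one that does. Our rule makes this choice. Example 1 shows that a fixed priority among tied items is not enough.
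- **Extensions.** For bounded virtual values, one argument covers every bid-independent layout restriction (Theorem 3). No network-flow construction is needed.

### 1.2 Related Work

**Trade-offs in auctions.** The revenue formula and the payment rule are due to Myerson [12]. Myerson and Satterthwaite [13] tuned the weight in a virtual value by continuity in order to meet an ex ante constraint, and Likhodedov and Sandholm [10] used such weights to trade revenue against welfare. Our proof follows this line. Bachrach et al. [2] reduced constrained ad auctions to unconstrained ones by strong duality in $L^1$, over a convex set of allocation rules. An et al. [1] give approximation guarantees in a related model that merges ads and organic items.

**Deterministic mechanisms and ties.** With discrete values, the revenue–welfare frontier of deterministic auctions need not be concave [6]. With atomless values, Chen et al. [5] replace randomized mechanisms by deterministic Bayesian incentive compatible ones. Closest to our conclusion, Liu et al. [11] show that deterministic dominant-strategy auctions attain the revenue–welfare frontier for one item and continuous regular priors. They do so by transforming a given randomized auction one buyer at a time. For revenue against buyer surplus, Babaioff et al. [3] reach the non-extreme points of the frontier by randomizing between two auctions.

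Choosing a threshold and then splitting the ties is the pattern of the Neyman–Pearson lemma [8, Theorem 3.2.1]. Lexicographic tie-breaking for virtual-welfare maximizers appears in [4], and our last step is Everett's sufficiency argument [7]. What we add is the particular tie-breaking rule and the resulting proof for the IAS.

**Organization.** Section 2 describes the model, Section 3 proves the main result, and Section 4 treats layout restrictions. The appendix contains two examples.

## 2 Notations and Preliminaries

### 2.1 Integrated Ad System

The set of items is $I=A\cup O$, where $A$ contains the ad items and $O$ the organic items. There are $K\le |I|$ slots with exposures $\beta_1>\dots>\beta_K>0$, and we put $\beta_{K+1}=0$. Item $i$ has a known weight $w_i>0$ and a known volume per click $g_i\ge0$. In slot $k$ its click-through rate is $w_i\beta_k$.

Ad item $i$ has a private value per click $v_i\in[0,u_i]$, with distribution $F_i$ and density $f_i$. The values are independent. The virtual value is $\phi_i(v_i)=v_i-(1-F_i(v_i))/f_i(v_i)$, with $\phi_i(u_i)=u_i$. Organic items have $v_i=\phi_i=0$.

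**Assumption 1 (Regularity).** *For each ad item, $f_i>0$ on $[0,u_i)$, so that $\phi_i$ is defined, and $\phi_i$ is non-decreasing.*

In particular $\phi_i$ is bounded, since $\phi_i(0)\le\phi_i\le u_i$. Remark 1 covers densities that vanish at $0$. We abbreviate

$$r_i=w_i\phi_i(v_i),\qquad q_i=w_ig_i .$$

### 2.2 Mechanism Design

A mechanism $\mathcal M=(x,p)$ maps the bids to an assignment $(x_{ik})$ and to a payment per click $p_i$ for each ad item. We require

$$x_{ik}\ge0,\qquad \sum_k x_{ik}\le1,\qquad \sum_i x_{ik}=1,$$

and we write $x_i=\sum_k\beta_kx_{ik}$. An advertiser with value $v_i$ has utility $(v_i-p_i)w_ix_i$. All rules are measurable, and the payments $p_iw_ix_i$ are integrable.

A mechanism is *feasible* if it is Bayesian incentive compatible (BIC) and individually rational (IR). That is, for every value of an advertiser, when the others bid truthfully, a truthful bid maximizes her expected utility and makes it non-negative.

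We allow fractional assignments, so that optimality also holds against randomized mechanisms. Every mechanism that we construct has $x_{ik}\in\{0,1\}$, and therefore solves the 0-1 problems of [9] as well.

The revenue and the volume are

$$R(\mathcal M)=\mathbb E\sum_{i\in A}p_iw_ix_i,\qquad V(\mathcal M)=\mathbb E\sum_{i\in I}q_ix_i .$$

**Lemma 1 (Myerson [12]).**

*(a) Every feasible mechanism satisfies $R(\mathcal M)\le\mathbb E\sum_i r_ix_i$.*

*(b) Suppose that, for each ad item, $x_i(v_i,v_{-i})$ is non-decreasing in $v_i$ and*

$$p_i(v)=v_i-\frac{1}{x_i(v)}\int_0^{v_i}x_i(s,v_{-i})\,ds,\tag{1}$$

*with $p_i(v)=0$ when $x_i(v)=0$. Then truthful bidding is a dominant strategy, the mechanism is feasible, and equality holds in (a).*

*Proof.* (a) Fix $i\in A$. Let $X(s)=w_i\,\mathbb E\,x_i(s,v_{-i})$, and let $U(s)$ be her expected utility from bidding truthfully with value $s$. She may bid $s$ when her value is $s'$, so BIC gives

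$$U(s')\ge U(s)+(s'-s)X(s).$$

Adding the same inequality with $s$ and $s'$ exchanged shows that $X$ is non-decreasing. Summing over finer and finer partitions of $[0,s]$, and using $U(0)\ge0$, gives $U(s)\ge\int_0^sX$. By Fubini's theorem, her expected payment is

$$\mathbb E[v_iX(v_i)-U(v_i)]\le\int_0^{u_i}\big(sf_i(s)-1+F_i(s)\big)X(s)\,ds=\mathbb E[r_ix_i].$$

(b) Fix the other bids. With value $s$, the bid $b$ gives utility $w_i\big[(s-b)x_i(b)+\int_0^bx_i\big]$. By monotonicity this is at most $w_i\int_0^sx_i$, which is the non-negative utility of bidding $s$. Hence $U(s)=\int_0^sX$, and (a) is an equality. ∎

### 2.3 Core Problems

Both problems range over feasible mechanisms.

*Unconstrained problem $UCST(\alpha)$.* Given $\alpha\in[0,1]$, maximize $\alpha R+(1-\alpha)V$.

*Constrained problem $CST(V_0)$.* Maximize $R$ subject to $V\ge V_0$.

Let $V_{\max}$ be the optimal value of $UCST(0)$. The constraint can be met only if $V_0\le V_{\max}$. For $\lambda\ge0$ put

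$$L_\lambda(\mathcal M)=R(\mathcal M)+\lambda\big(V(\mathcal M)-V_0\big),\qquad D(\lambda)=\sup_{\mathcal M\text{ feasible}}L_\lambda(\mathcal M).$$

Maximizing $L_\lambda$ is the same as solving $UCST(1/(1+\lambda))$. An *optimal multiplier* is a minimizer of $D$. We do not assume that one exists.

## 3 The Optimal Mechanisms for the IAS

### 3.1 The Unconstrained Problem

The *revised virtual value* of item $i$ is

$$\psi_i^\alpha=\alpha r_i+(1-\alpha)q_i .$$

Give each item also a *tie-breaker* $\tau_i$, which is a non-decreasing function of its own bid. The associated *ranking mechanism* works as follows.

> 1. Sort the items by decreasing $\psi_i^\alpha$. Break ties by decreasing $\tau_i$, and then by index.
> 2. Put the $k$th item in slot $k$ for $k\le K$, and charge the payments (1).

**Theorem 1.** *Under Assumption 1, for every $\alpha\in[0,1]$ and all non-decreasing tie-breakers, the ranking mechanism is truthful in dominant strategies and solves $UCST(\alpha)$.*

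*Proof.* Raising $v_i$ lowers neither $\psi_i^\alpha$ nor $\tau_i$, so it cannot move item $i$ down. Thus Lemma 1(b) applies. Every feasible mechanism satisfies

$$\alpha R+(1-\alpha)V\le\mathbb E\sum_i\psi_i^\alpha x_i=\mathbb E\sum_{k=1}^K(\beta_k-\beta_{k+1})\sum_i\psi_i^\alpha\,(x_{i1}+\dots+x_{ik}),$$

with equality for the ranking mechanism. For fixed $k$, the numbers $x_{i1}+\dots+x_{ik}$ lie in $[0,1]$ and add up to $k$. So the inner sum is at most the sum of the $k$ largest revised virtual values. The ranking attains this bound for every $k$. ∎

### 3.2 The Constrained Problem

For $t\in[-1,1]$, let $\mathcal M(\alpha,t)$ be the ranking mechanism with tie-breakers

$$\tau_i=t\,q_i+(1-|t|)\,v_i,\tag{2}$$

and let $G(\alpha,t)$ be its volume. By Theorem 1, it solves $UCST(\alpha)$ for every $t$. The next lemma says that $t$ fills in the jumps in $\alpha$.

**Lemma 2.**

*(a) $G(\alpha',1)$ tends to $G(\alpha,1)$ as $\alpha'\uparrow\alpha$, and to $G(\alpha,-1)$ as $\alpha'\downarrow\alpha$.*

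*(b) For $\alpha<1$, the function $G(\alpha,\cdot)$ is continuous on $[-1,1]$.*

*Proof.* The realized volume $\sum_iq_ix_i$ depends only on the relative order of the pairs $i,j$ with $q_i>q_j$. Indeed, two rankings that agree on these pairs differ by adjacent swaps of items with equal $q$. By dominated convergence, it suffices to fix one such pair and show that, almost surely, its order eventually agrees with its order in the claimed limit.

(a) The difference $\psi_i^{\alpha'}-\psi_j^{\alpha'}$ is affine in $\alpha'$ and positive at $0$. If it is nonzero at $\alpha$, its sign is constant nearby and the tie-breakers play no role. If it vanishes at $\alpha$, then $i$ precedes $j$ for $\alpha'<\alpha$, and $j$ precedes $i$ for $\alpha'>\alpha$. These are the orders chosen at $\alpha$ by $t=1$ and $t=-1$, respectively.

(b) If both items are organic, then $\psi_i^\alpha-\psi_j^\alpha=(1-\alpha)(q_i-q_j)>0$ and $t$ plays no role. Otherwise $v_i-v_j$ has no atoms. Hence, for each fixed $t$, the difference

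$$\tau_i-\tau_j=t(q_i-q_j)+(1-|t|)(v_i-v_j)$$

is almost surely nonzero. This includes $t=\pm1$, where it equals $\pm(q_i-q_j)$. The difference is continuous in $t$, so it keeps its sign nearby. ∎

**Theorem 2.** *Under Assumption 1, let $V_0\le V_{\max}$. There are $\lambda^*\ge0$ and $t^*\in[-1,1]$ such that, with $\alpha^*=1/(1+\lambda^*)$, the following hold.*

1. *The deterministic, dominant-strategy mechanism $\mathcal M^*=\mathcal M(\alpha^*,t^*)$ solves both $CST(V_0)$ and $UCST(\alpha^*)$.*
2. *The number $\lambda^*$ is an optimal multiplier, and $D(\lambda^*)=R(\mathcal M^*)$.*
3. *For every optimal multiplier $\lambda$, the solutions of $CST(V_0)$ are exactly the solutions of $UCST(1/(1+\lambda))$ with $V\ge V_0$ and $\lambda(V-V_0)=0$.*

*Proof.* Let

$$\alpha^*=\sup\{\alpha\in[0,1]:G(\alpha,1)\ge V_0\}.$$

The $r_i$ are bounded, so for all small $\alpha$ the items are sorted by decreasing $q_i$ and $G(\alpha,1)=V_{\max}$. Hence $\alpha^*>0$, and we put $\lambda^*=1/\alpha^*-1$.

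The left limit in Lemma 2(a) gives $G(\alpha^*,1)\ge V_0$. If $\alpha^*=1$, then $\lambda^*=0$ and we take $t^*=1$. Otherwise the right limit gives $G(\alpha^*,-1)\le V_0$. Lemma 2(b) and the intermediate value theorem then give $t^*$ with $G(\alpha^*,t^*)=V_0$. In both cases

$$V(\mathcal M^*)\ge V_0,\qquad\lambda^*\big(V(\mathcal M^*)-V_0\big)=0.\tag{3}$$

For every feasible $\mathcal M$ with $V(\mathcal M)\ge V_0$ and every $\lambda\ge0$, the definitions give

$$R(\mathcal M)\le L_\lambda(\mathcal M)\le D(\lambda).\tag{4}$$

For $(\mathcal M^*,\lambda^*)$, the first inequality is tight by (3) and the second by Theorem 1. So $\mathcal M^*$ maximizes the left side and $\lambda^*$ minimizes the right side, with the same value. This proves 1 and 2. For any optimal $\lambda$, it follows that $\mathcal M$ solves $CST(V_0)$ exactly when both inequalities in (4) are tight, which is 3. ∎

**Remark 1 (Densities that vanish at zero).** Suppose that $f_i$ is only required to be positive on $(0,u_i)$. We allow $\phi_i(0)=-\infty$, with $0\cdot(-\infty)=0$. An advertiser has value zero with probability zero, and $\mathbb E|\phi_i|\le2u_i$, so both lemmas and Theorem 1 keep their proofs. Theorem 2 used boundedness only to get $\alpha^*>0$, so it holds unchanged unless $\alpha^*=0$.

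If $\alpha^*=0$, Lemma 2(a) gives $V_0\ge G(0,-1)=V_{\max}$. Let $\mathcal M^0$ be the ranking mechanism with $\alpha=0$ and $\tau_i=r_i$. As $\alpha\downarrow0$, the ranking of $\mathcal M(\alpha,1)$ almost surely becomes that of $\mathcal M^0$. By Lemma 1(b) and dominated convergence, $R(\mathcal M(\alpha,1))\to R(\mathcal M^0)$. By Theorem 1, every feasible $\mathcal M$ of volume $V_{\max}$ has $R(\mathcal M)\le R(\mathcal M(\alpha,1))$ for all $\alpha>0$. Thus $\mathcal M^0$ solves both $CST(V_0)$ and $UCST(0)$.

This case must be read as $\lambda^*=\infty$, because $D$ has no minimizer. Indeed, for $\lambda<\lambda'$ the mechanism $\mathcal M'=\mathcal M(1/(1+\lambda'),1)$ has volume below $V_0$, so $D(\lambda)\ge L_\lambda(\mathcal M')>L_{\lambda'}(\mathcal M')=D(\lambda')$.

## 4 Extensions

Li et al. also bound the number of ads on the page, in each row, or in each window of consecutive slots. They use min-cost flow constructions to extend their reduction to these settings. Our argument extends by ranking whole pages in place of items.

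Let $\mathcal P$ be any nonempty set of 0-1 assignments, called *pages*, that does not depend on the bids. Feasible mechanisms must now output a page or a convex combination of pages, and $V_{\max}$ and $D$ are defined accordingly. For a page $y$ with exposures $y_i$, put

$$\psi^\alpha(y)=\sum_i\psi_i^\alpha y_i,\qquad\tau(y)=\sum_i\tau_iy_i,\qquad q(y)=\sum_iq_iy_i .$$

The *page-ranking mechanism* sorts $\mathcal P$ by decreasing $\psi^\alpha$, then by decreasing $\tau$, and then by a fixed order. It displays the first page and charges (1).

**Theorem 3.** *Under Assumption 1, Theorems 1 and 2 hold for every such $\mathcal P$, with page-ranking mechanisms in place of ranking mechanisms.*

*Proof.* Raising $v_i$ adds $y_i\cdot(a,b)$ to $(\psi^\alpha(y),\tau(y))$, where $a,b\ge0$ do not depend on $y$. So the first page cannot be overtaken by a page with smaller $y_i$, and Lemma 1(b) applies. The first page maximizes $\psi^\alpha$ over the convex hull of $\mathcal P$. With Lemma 1, this gives Theorem 1.

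For Lemma 2, the volume of the first page depends only on the order of the pairs with $q(y)>q(y')$. For such a pair, $\psi^\alpha(y)-\psi^\alpha(y')$ is affine in $\alpha$ and positive at $0$, which gives (a) as before. If $y_i=y_i'$ for every ad item, this difference equals $(1-\alpha)(q(y)-q(y'))$, which is positive for $\alpha<1$. Otherwise $\sum_iv_i(y_i-y_i')$ has no atoms. These are the two cases in the proof of (b).

Finally, $\mathcal P$ is finite and the $r_i$ are bounded, so for all small $\alpha$ the first page maximizes $q$. The proof of Theorem 2 now applies unchanged. ∎

Theorem 3 makes no claim about the time needed to find the first page. Under the row and window restrictions, filling the slots greedily does not always find it (Example 2).

## 5 Conclusion

For independent regular values with densities on bounded intervals, the constrained problem of the IAS can be solved inside the family of ranking mechanisms. One takes the largest revenue weight at which the volume target can be met, and then adjusts the ties. The argument relies on having a single ex ante constraint. We leave open whether an equally simple tie-breaking rule handles several constraints at once.

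## References

1. An, N., Li, W., Qi, Q., Zhang, L.: Merging mechanisms for ads and organic items in e-commerce platforms. In: AAAI (2025). arXiv:2511.22925
2. Bachrach, Y., Ceppi, S., Kash, I.A., Key, P., Kurokawa, D.: Optimising trade-offs among stakeholders in ad auctions. In: ACM EC, pp. 75–92 (2014)
3. Babaioff, M., Chen, S., Chen, Z., Feng, Y.: Pareto-efficient multi-buyer mechanisms: characterization, fairness and welfare. arXiv:2602.11967 (2026)
4. Cai, Y., Daskalakis, C., Weinberg, S.M.: Optimal multi-dimensional mechanism design: reducing revenue to welfare maximization. In: FOCS (2012). arXiv:1207.5518
5. Chen, Y.-C., He, W., Li, J., Sun, Y.: Equivalence of stochastic and deterministic mechanisms. Econometrica **87**(4), 1367–1390 (2019)
6. Diakonikolas, I., Papadimitriou, C., Pierrakos, G., Singer, Y.: Efficiency-revenue trade-offs in auctions. In: ICALP (2012). arXiv:1205.3077
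7. Everett, H.: Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. Operations Research **11**(3), 399–417 (1963)
8. Lehmann, E.L., Romano, J.P.: Testing Statistical Hypotheses, 3rd edn. Springer (2005)
9. Li, W., Qi, Q., Wang, C., Yu, C.: Optimally integrating ad auction into e-commerce platforms. arXiv:2007.09359 (2020). All references to this work are to the arXiv version.
10. Likhodedov, A., Sandholm, T.: Auction mechanism for optimally trading off revenue and efficiency. In: ACM EC, pp. 212–213 (2003)
11. Liu, Y., Ren, Z., Tang, P., Wang, Z., Zeng, Y., Zhang, J.: Deterministic implementation in single-item auctions. arXiv:2512.17386 (2025)
12. Myerson, R.B.: Optimal auction design. Mathematics of Operations Research **6**(1), 58–73 (1981)
13. Myerson, R.B., Satterthwaite, M.A.: Efficient mechanisms for bilateral trading. Journal of Economic Theory **29**(2), 265–281 (1983)

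## Appendix: Two Examples

The proofs do not depend on these examples. In both, all weights are $1$.

**Example 1 (A fixed priority is not enough).** Take one slot with $\beta_1=1$, one organic item with $g=1$, and one ad item with $g=0$. The value of the ad item has the following regular distribution.

| Range of $v$ | $f(v)$ | $1-F(v)$ | $\phi(v)$ |
|---|---|---|---|
| $[0,2]$ | $1/3$ | $1-v/3$ | $2v-3$ |
| $[2,3]$ | $1/(3(v-1)^2)$ | $1/(3(v-1))$ | $1$ |
| $[3,5]$ | $1/12$ | $(5-v)/12$ | $2v-5$ |

A ranking mechanism posts a price $z\in[0,5]$, which gives volume $F(z)$ and revenue $z(1-F(z))$. Let $V_0=3/4$.

With a fixed priority, all values in $[2,3]$ are treated alike for every $\alpha$, so $z\le2$ or $z\ge3$. Since $F(2)=2/3$, the constraint forces $z\ge3$, and the revenue is at most $1/2$. In contrast, $\mathcal M(1/2,7/10)$ posts $z=7/3$. Its volume is exactly $3/4$ and its revenue is $7/12$.

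**Example 2 (Greedy filling under sparsity).** Take $\alpha=0$ and $\beta=(1,0.9,0.8,0.7)$. There are three organic items with volumes $11,11,1$ and two ad items with volumes $10,10$. Allow at most one ad in each row of two slots, or at most one in any two consecutive slots.

The greedy mechanisms of [9, Section 4.2] both display the volumes $(11,11,10,1)$, for a total of $29.6$. The page $(11,10,11,10)$ obeys both restrictions and has total $35.8$. Thus the optimality claims for these two mechanisms [9, Theorems 4 and 5] do not hold as stated. This does not affect the main result of [9].
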